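# Leftover Nodes in Contrastive Learning with Partial Pseudo Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The open-world node classifier OpenIMA gives pseudo labels only to its most confident nodes. Its contrastive loss therefore acts as SupCon on some nodes and as InfoNCE on the rest, which we call leftover nodes. We ask where this loss places the leftover nodes, assuming unconstrained embeddings and large batches. InfoNCE alone spreads nodes uniformly over the sphere. We prove that any positive fraction of labels forces the leftover nodes onto a set of measure zero, in every dimension and at every temperature $\tau$. In high dimension $d$ we find a sharp threshold $\lambda^*/d$ for the labeled mass per class, where $1/\lambda^*=2\tau^2(e^{-1/\tau}-1)+2\tau$. Above it, for equal class masses or a small total labeled mass, we determine the minimizer exactly: all leftover nodes have the same projection onto the span of the labeled embeddings. Just below it, each class acquires a phantom cluster of leftover nodes at its antipode, with an explicit mass.

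## I. Introduction

Open-world semi-supervised learning (open-world SSL) assigns unlabeled nodes to seen classes or to several novel classes. Wang et al. [1] observed that seen classes become more compact than novel ones, and proposed OpenIMA to reduce this imbalance. OpenIMA clusters the embeddings, gives pseudo labels to the nodes nearest to the cluster centers, and minimizes a contrastive loss. A node with a manual or pseudo label takes all nodes with that label as positives, as in SupCon [2]. Any other node takes only its own second view, as in InfoNCE [3]. Both kinds of nodes share one denominator.

Nodes of the second kind are numerous. With the selection rates used in [1], they make up about a quarter or about three quarters of the graph. They are also the nodes farthest from the centers, so they weigh heavily in the intra-class variances. This raises a question: *what do the pseudo labels do to the nodes that do not receive one?*

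The two extreme cases are understood. Without labels, the optimal embedding is uniform on the sphere [4]. With full balanced labels, the classes collapse to the vertices of a simplex [5]. One might therefore expect collapsed classes on a diffuse background, in which a leftover node is free to lie near its own class. We show that this picture is wrong. Our contributions are as follows:

- We prove that the optimal distribution of leftover nodes is singular for every dimension, temperature and choice of positive class masses.
- We determine the global minimizer exactly in high dimension above a threshold. Its leftover nodes cannot be told apart by their distances to labeled nodes.
- We prove that the constant in the threshold is sharp, and describe the antipodal clusters that appear below it.

## II. Related Work

We first review results on optimal contrastive embeddings, then work with partial labels, and finally the sources of our tools.

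### A. Optimal Contrastive Embeddings

Behnia and Thrampoulidis [6] extend [5] to unequal class sizes through convexity in the Gram matrix, and [7], [8] develop this direction further. The method needs enough dimensions to realize the optimal Gram matrix. Here each leftover node counts as its own class. If $d$ exceeded the number of nodes in a batch, the uniqueness and symmetry argument of [6] would give all leftover nodes the same inner products with the labeled ones. OpenIMA works in the opposite regime, with hidden dimension 128 and batches of at least 2048 nodes. There the rank constraint is active, and we show that this conclusion can hold or fail.

Chen et al. [9] and Lee et al. [10] mix supervised and self-supervised terms on *fully labeled* data. The exact solution in [10] assumes that $d$ is at least the number of samples minus one.

### B. Contrastive Learning with Partial Labels

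Sun et al. [11] analyze open-world SSL with a spectral loss on an augmentation graph. Alyosify et al. [12] observe in image experiments that joint contrastive training leaves classes tight on the labeled samples and loose on the unlabeled ones. We know of no earlier description of the minimizers of the partially labeled loss when samples outnumber dimensions.

### C. Energy Minimization

Constraining the support of an optimal measure through an analytic potential is an idea found in Smith [13]. Bilyk et al. [14] use it on spheres for kernels that are not positive definite. Our kernel is positive definite and our energy is not quadratic, so we need a different argument to exclude a constant potential. The symmetrization in Lemma 1 is the classical Schur test, and it is related to the variational formula for Sinkhorn entropies in [15]. The convexity argument in Lemma 2 follows [6].

## III. Preliminary

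### A. Problem Definition

Embeddings lie on the unit sphere $\mathbb S\subset\mathbb R^d$, with $d\ge2$. Write $\beta=1/\tau$. For two views of each of $N_b$ nodes, the embedding-level loss of [1] is

$$\mathcal L^{emb}_{\rm BPCL}=-\frac1{2N_b}\sum_{i=1}^{2N_b}\frac1{|\mathcal P(i)|}\sum_{j\in\mathcal P(i)}\log\frac{e^{\beta z_i\cdot z_j}}{\sum_{l\ne i}e^{\beta z_i\cdot z_l}},$$

where $\mathcal P(i)$ is the set of positives of view $i$.

Suppose a fraction $w_k>0$ of the nodes carries the manual or pseudo label $k\in\{1,\dots,K\}$. Let $\rho=\sum_kw_k<1$ and $q=1-\rho$. Embeddings with label $k$ have law $\nu_k$ and mean $m_k$. The two views $y,y^+$ of a leftover node each have law $\nu_0$. Put $\nu=\sum_kw_k\nu_k+q\nu_0$, and for a probability measure $\mu$ define

$$U_\mu(z)=\int e^{\beta z\cdot z'}d\mu(z'),\qquad \mathcal E(\mu)=\int\log U_\mu\,d\mu .$$

By the law of large numbers, $\mathcal L^{emb}_{\rm BPCL}-\log(2N_b)$ converges as $N_b\to\infty$ to

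$$\mathcal L=-\beta\sum_kw_k|m_k|^2-\beta q\,\mathbb E[y\cdot y^+]+\mathcal E(\nu).$$

**Problem 1.** Describe the minimizers of $\mathcal L$ over all laws $\nu_1,\dots,\nu_K$ and all laws of $(y,y^+)$ with equal marginals.

This is the usual model of unconstrained features [4]–[6], with the pseudo labels held fixed.

### B. Calculation of the Loss for Blind Embeddings

Let $H$ be a $K$-dimensional subspace and let $n=d-K\ge2$. For $x\in H$ with $|x|\le1$, let $\sigma_x$ be the law of $x+\sqrt{1-|x|^2}\,\omega$, where $\omega$ is uniform on the unit sphere of $H^\perp$.

**Definition 1.** An embedding is *blind* if $y=y^+$ almost surely, each $\nu_k$ is a point mass at a prototype $c_k$, the prototypes form a basis of a subspace $H$, and $\nu_0=\sigma_x$ for some $x\in H$.

Put $M_n(t)=\mathbb Ee^{t\omega_1}$ and $Z_n(x)=e^{\beta|x|^2}M_n(\beta(1-|x|^2))$. For any $c_1,\dots,c_K,x\in H$, the energy $\mathcal E(\sum_kw_k\delta_{c_k}+q\sigma_x)$ equals

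$$\Psi_n(c,x)=\sum_kw_k\log A_k+q\log B,\tag{1}$$

where

$$A_k=\sum_lw_le^{\beta c_k\cdot c_l}+qe^{\beta c_k\cdot x},\qquad B=\sum_lw_le^{\beta c_l\cdot x}+qZ_n(x).$$

We use (1) to define $\Psi_n$ for all unit vectors $c_k$ and all $|x|\le1$. Setting $M_\infty\equiv1$ defines $\Psi_\infty$. Minimizing $\Psi_n$ is a convex program in a Gram matrix of order $K+1$ (Lemma 2).

## IV. Theoretical Results

Our first theorem holds for all parameter values.

**Theorem 1.** *Minimizers of $\mathcal L$ exist. At every minimizer:*

1. *$y=y^+$ almost surely, and each $\nu_k$ with $k\ge1$ is a point mass $\delta_{c_k}$;*
2. *the support of $\nu_0$ lies in the zero set of a nonzero real-analytic function on $\mathbb S$. It therefore has surface measure zero, and it is finite if $d=2$.*

The second theorem identifies this support in high dimension. Define

$$\psi(t)=e^t-1-t,\qquad \lambda^*=\frac{\beta^2}{2\psi(-\beta)}>1.$$

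**Theorem 2.** *Fix $\tau$, $K$ and the proportions $w_k/\rho$.*

1. *For each $\varepsilon>0$ there are $\rho_0>0$ and $d_0$ with the following property. If $d\ge d_0$, $\rho\le\rho_0$ and*
$$\min_kw_k\ge(\lambda^*+\varepsilon)/d,$$
*then the minimizer of $\mathcal L$ is unique up to an orthogonal map and is blind, with $(c,x)$ minimizing $\Psi_n$. If the $w_k$ are equal, any $\rho_0<1$ is allowed, and $c_k\cdot y$ almost surely equals one negative constant for all $k$.*

2. *There is $\underline\lambda<\lambda^*$, depending only on $\tau$, with the following property. Let $w_k=\lambda_k/d$ with fixed $\lambda_k\ge\underline\lambda$. Along any sequence of minimizers with $d\to\infty$, the Gram matrix of the prototypes tends to the identity, and for every $\theta\in(0,1)$,*
$$d\cdot\nu_0\{y:c_k\cdot y<-\theta\}\longrightarrow\frac{\psi(-\beta)}{\psi(\beta)}\,(\lambda^*-\lambda_k)_+ .$$
*If some $\lambda_k<\lambda^*$, no minimizer is blind for large $d$. Hence $\lambda^*$ cannot be lowered in the first point.*

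**Interpretations.**

- *The labeled embeddings cannot distinguish leftover nodes.* In a blind embedding, all leftover nodes have the same distances to the labeled nodes. A linear head fitted to the labeled nodes with weight decay has its weights in $H$, so it gives all leftover nodes identical logits. In contrast, InfoNCE alone has minimizers in which equally sized classes occupy congruent sectors and are perfectly classified by a linear head.
- *The leftover part of a class is pushed away from its labeled part.* With equal masses, every leftover node is at distance greater than $\sqrt2$ from the prototype of its own class. A class with a correctly labeled share $r\in(0,1)$, and the rest left over, thus has total variance greater than $2r(1-r)$.
- *A class with slightly too few labels creates a phantom cluster.* Since $\theta$ can be close to 1, the mass in the second point concentrates at $-c_k$. The loss is indifferent to which leftover nodes form this cluster.

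**Discussions.** The temperatures $0.7$ and $0.07$ used in [1] give $\lambda^*\approx1.53$ and $\lambda^*\approx7.68$. For $\tau=0.7$ and $d=128$, the threshold is about 1.2% of the nodes per class. The Coauthor CS setting of [1] labels about 5% per class on average. This comparison is only indicative, because our $d_0$ and $\rho_0$ are not explicit.

The theorems describe what the embedding-level loss favors. They do not model the graph encoder, the other two loss terms of OpenIMA, or the updating of pseudo labels. They also leave open that an encoder keeps class information inside $H^\perp$.

## V. Proof

### A. Proof Skeleton

For Theorem 1, we collapse the labeled classes by a random choice of prototypes, and then show by complex analysis that the first variation of $\mathcal E$ is not constant.

For Theorem 2, we compare a minimizer with its blind counterpart. Spreading the leftover nodes within $H$ lowers their own energy, and Lemma 1 bounds this saving. It also raises their interaction with the prototypes, by a larger amount if the prototypes are well conditioned. Lemmas 2 and 3 supply this conditioning. The lemmas are stated and proved in Sections V-E to V-G and do not use Theorem 2.

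Let $\sigma$ be the uniform law on $\mathbb S$. We use three standard facts.

- **(F1)** The kernel $e^{\beta z\cdot z'}-M_n(\beta|z||z'|)$ on $\mathbb R^n$ is positive semidefinite (PSD). Its feature map is that of $e^{\beta z\cdot z'}$ minus its average over rotations.
- **(F2)** For $b>0$, the kernel $e^{bz\cdot z'}$ on a sphere has the spherical harmonics as eigenfunctions, with strictly positive eigenvalues. This follows from the Funk–Hecke formula [16].
- **(F3)** The function $\chi(t)=\psi(t)/t^2=\int_0^1(1-s)e^{st}ds$ and its derivative are positive and increasing. Also $\chi(-\beta)=1/(2\lambda^*)$.

Given prototypes with Gram matrix $G$, choose a $K$-dimensional subspace $H$ containing them. For $y\sim\nu_0$, let $x$ be its projection onto $H$, and put

$$\bar x=\mathbb Ex,\quad \delta=x-\bar x,\quad v=\mathbb E|\delta|^2,\quad u=\log U_{\nu_0}(y)-\mathcal E(\nu_0).$$

Then $\mathbb Eu=0$. Jensen's inequality and linear algebra give, respectively,

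$$\mathcal E(\nu_0)\ge\beta|\bar x|^2,\qquad\sum_k\mathbb E(c_k\cdot\delta)^2\ge\lambda_{\min}(G)\,v.\tag{2}$$

The letter $C$ denotes positive constants that do not depend on $d$ or on the minimizer.

### B. Proof of Theorem 1

**First point.** Given any embedding, draw $c_k\sim\nu_k$ independently and let $\nu^c=\sum_kw_k\delta_{c_k}+q\nu_0$. Conditioning on the point at which $U_{\nu^c}$ is evaluated and using concavity of the logarithm, we get

$$\mathbb E\,\mathcal E(\nu^c)\le q\int\log U_\nu\,d\nu_0+\sum_kw_k\int\log\big(w_ke^\beta+U_\nu-w_kU_{\nu_k}\big)d\nu_k .$$

We have $U_{\nu_k}(z)\ge e^{\beta z\cdot m_k}$ and $U_\nu-w_kU_{\nu_k}>0$. So the last bracket is at most $e^{\beta(1-z\cdot m_k)}U_\nu(z)$, strictly if $|m_k|<1$. Therefore

$$\mathbb E\,\mathcal E(\nu^c)-\beta\le\mathcal E(\nu)-\beta\sum_kw_k|m_k|^2-\beta q\le\mathcal L,$$

and equality throughout requires all $|m_k|=1$ and $y=y^+$ almost surely. The quantity $\mathcal E(\nu^c)-\beta$ is the loss of the collapsed embedding with $y=y^+$. This proves the first point and reduces Problem 1 to minimizing $\mathcal E(\sum_kw_k\delta_{c_k}+q\nu_0)$. A minimizer exists by weak compactness and continuity.

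**Second point.** At a minimizer, define

$$d\eta=d\nu/U_\nu,\qquad V(z)=\int e^{\beta z\cdot z'}d\eta(z'),\qquad F=\log U_\nu+V.$$

The function $F$ is real-analytic. Moving $\nu_0$ toward $\delta_z$ changes the energy at rate $q(F(z)-\int F\,d\nu_0)$, which must be nonnegative. Hence $F=\min F$ on the support of $\nu_0$, and it suffices to show that $F$ is not constant.

Suppose $F\equiv F_0$. Parametrize a great circle by $\zeta=e^{i\phi}$. On this circle, $U_\nu$ and $V$ extend holomorphically to $\zeta\in\mathbb C\setminus\{0\}$. The extensions satisfy $U_\nu=e^{F_0-V}$ and $|U_\nu|\le e^{\beta R}$ on $|\zeta|=R\ge1$.

Write $F_0-V=\sum_j\alpha_j\zeta^j$. The function $\beta R-\mathrm{Re}(F_0-V)$ is nonnegative on $|\zeta|=R$, so its Fourier coefficients are bounded by its mean. For $j\ge1$ this gives

$$|\alpha_jR^j+\overline{\alpha_{-j}}R^{-j}|\le2(\beta R-\mathrm{Re}\,\alpha_0).$$

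Letting $R\to\infty$ shows that $\alpha_j=0$ for $j\ge2$. Since $V$ is real on $|\zeta|=1$, it is a trigonometric polynomial of degree at most one on every great circle.

Any two points lie on a great circle, so $V(z)+V(-z)$ is a constant $2V_0$. The homogeneous extension of $V-V_0$ of degree one is linear on every plane through the origin, and hence linear. Thus $V$ is affine. By (F2), $\eta$ annihilates all harmonics of degree at least two, so it has an affine density. This contradicts the atom of $\eta$ at $c_1$. ∎

### C. Proof of the First Point of Theorem 2

Take a sequence of minimizers with $d\to\infty$, $\min_kw_k\ge(\lambda^*+\varepsilon)/d$ and $\rho\to\rho_\infty$. Assume that either $\rho_\infty=0$, or the masses are equal and $0<\rho_\infty<1$. If the blindness claim failed, there would be such a sequence with no blind member. So it suffices to show that its members are eventually blind.

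**Step 1: Comparison.** Evaluate $A_k$ and $B$ at $(c,\bar x)$. Put $\xi_k=\beta c_k\cdot\delta$ and $J_k=\mathbb E\psi(\xi_k)$. Since $\mathbb E\xi_k=0$,

$$U_\nu(c_k)=A_k(1+\theta_kJ_k),\qquad\theta_k=qe^{\beta c_k\cdot\bar x}/A_k .$$

Let $B'=\sum_kw_ke^{\beta c_k\cdot\bar x}+qe^{\mathcal E(\nu_0)}$ and $b_k=w_ke^{\beta c_k\cdot\bar x}/B'$. At a leftover node,

$$U_\nu(y)=B'e^u(1+Y),\qquad Y=\sum_kb_k(e^{\xi_k-u}-1).$$

By concavity, $J_0:=\mathbb E\log(1+Y)\ge\sum_kb_k\mathbb E(\xi_k-u)=0$. Since $\log B'$ is convex in $\mathcal E(\nu_0)$,

$$\log B'-\log B\ge\theta_0\big(\mathcal E(\nu_0)-\log Z_n(\bar x)\big),\qquad\theta_0=qZ_n(\bar x)/B\in(0,1).$$

Minimality gives $\mathcal E(\nu)\le\Psi_n(c,\bar x)$, and therefore

$$0\ge\sum_kw_k\log(1+\theta_kJ_k)+qJ_0+q\theta_0\big(\mathcal E(\nu_0)-\log Z_n(\bar x)\big).\tag{3}$$

Lemma 1 provides $D\ge0$ such that

$$\mathcal E(\nu_0)-\log Z_n(\bar x)\ge D-(1+o(1))\frac{\beta^2v}{d},\qquad\mathbb Eu^2\le C(|\bar x|^2v+D).\tag{4}$$

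**Step 2: $v=0$ when $\rho_\infty>0$.** The formulas of Step 1 and (2) give

$$\Psi_\infty(c,\bar x)\le\mathcal E(\nu)\le\min\Psi_n\le\min\Psi_\infty+O(1/d).$$

The middle inequality holds because, by Lemma 2, the minimizer of $\Psi_n$ has $x$ in the span of its prototypes. Thus every limit of the Gram matrices of $(c,\bar x)$ minimizes $\Psi_\infty$ at $\rho_\infty$. By Lemma 2, $\lambda_{\min}(G)\ge1/C$ eventually.

The $\theta_k$ are bounded below and the $\xi_k$ are bounded. By (F3) and (2), the sum in (3) is at least $v/C$. Hence $0\ge(1/C-O(1/d))v$, and eventually $v=0$.

**Step 3: $v=0$ when $\rho_\infty=0$.** Lemma 3 gives $G\to I$, $\mathcal E(\nu_0)\to0$ and $\mathbb E(c_k\cdot y)^2\to0$. It follows that $\bar x\to0$, $J_k\to0$, $\theta_k\to1$, $\theta_0\to1$ and $b_k/w_k\to1$.

Since $|Y|\le C\rho$, eventually $J_0\ge\mathbb EY-\mathbb EY^2$. By (4), $\mathbb EY^2\le C\rho^2(v+D)$. Convexity gives $\psi(\xi_k-u)\ge\psi(\xi_k)-C|\xi_k||u|$, so

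$$\mathbb EY=\sum_kb_k\mathbb E\psi(\xi_k-u)\ge\sum_kb_kJ_k-C\rho\big(|\bar x|v+\sqrt{vD}\big).$$

Using $\rho\sqrt{vD}\le\rho^{3/2}v+\rho^{1/2}D$, we obtain

$$J_0\ge(1-o(1))\sum_kw_kJ_k-o(\rho)v-o(1)D.$$

Next, $\xi_k\ge-\beta(1+|\bar x|)$. So (F3) and (2) give

$$\sum_kJ_k\ge(1-o(1))\frac{\beta^2v}{2\lambda^*}.$$

The proportions are fixed, so $o(\rho)=o(\min_kw_k)$. Substituting into (3) yields

$$0\ge\beta^2v\Big[(1-o(1))\frac{\min_kw_k}{\lambda^*}-\frac{1+o(1)}d\Big]+(1-o(1))D.$$

The bracket is eventually positive, so $v=0$.

**Step 4: The exact minimizer.** With $v=0$, (3) gives $\mathcal E(\nu_0)\le\log Z_n(\bar x)$. The equality case of Lemma 1 then gives $\nu_0=\sigma_{\bar x}$. In both cases $G$ is nonsingular, so the minimizer is blind. It follows that $(c,\bar x)$ minimizes $\Psi_n$, and Lemma 2 gives uniqueness.

For equal masses, Lemma 2 also gives $\bar x=-m\bar c/|\bar c|$ for some $m$, where $\bar c=\frac1K\sum_kc_k\ne0$, and $c_k\cdot\bar x=-m|\bar c|$ for all $k$. By (1), the derivative of $\Psi_n$ in $m$ is negative for $m\le0$. Hence $m>0$. ∎

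### D. Proof of the Second Point of Theorem 2

Here $\rho$ has order $1/d$. With $t=c_k\cdot y$, Lemma 3 gives $G\to I$ and

$$\mathbb E[(1+t)t^2]=o(1/d),\qquad d\,\mathbb Et^2\to\frac{\psi(-\beta)}{\psi(\beta)}(\lambda^*-\lambda_k)_+ .$$

For $t\in[-1,1]$,

$$\big|\mathbf 1\{t<-\theta\}-t^2\big|\le\max\Big\{\frac2{\theta^2},\frac1{1-\theta}\Big\}(1+t)t^2 .$$

Taking expectations proves the limit. If $\lambda_k<\lambda^*$, the event $\{t<-\theta\}$ eventually has probability strictly between 0 and 1. Then $c_k\cdot y$ is not constant, so the minimizer is not blind. ∎

### E. Lemma 1 and Its Proof

**Lemma 1.** *Let $\kappa=\beta^2/n$. For every $\nu_0$ there is $D\ge0$ such that*

$$\mathcal E(\nu_0)\ge\log Z_n(\bar x)+D-(\kappa+C\kappa^2)v,\qquad\mathbb Eu^2\le C(|\bar x|^2v+D),$$

*where $C$ depends only on $\beta$. If $v=0$ and $\mathcal E(\nu_0)\le\log Z_n(\bar x)$, then $\nu_0=\sigma_{\bar x}$.*

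**Proof.** Primes denote an independent copy. Write $y=x+y_\perp$, $r=|y_\perp|$ and $\ell=\beta\bar x\cdot\delta$, and define

$$R(y,y')=e^{\beta\delta\cdot\delta'+\beta y_\perp\cdot y'_\perp},\qquad T(y)=\mathbb E'[R\,e^{\ell'}].$$

Then $U_{\nu_0}=e^{\beta|\bar x|^2+\ell}\,T$ and $\mathbb E\ell=0$. Let $g=(e^\ell/T)^{1/2}$. Symmetry and the AM–GM inequality give

$$1=\tfrac12\,\mathbb E\Big[R\Big(\frac{e^{\ell'}}T+\frac{e^\ell}{T'}\Big)\Big]\ge\mathbb E[R\,gg'].$$

Put $f=g/\mathbb Eg$ and $D=-\mathbb E\log f=\mathbb E\psi(\log f)\ge0$. Since $\log\mathbb Eg=D-\frac12\mathbb E\log T$, we get

$$\mathcal E(\nu_0)=\beta|\bar x|^2+\mathbb E\log T\ge\beta|\bar x|^2+2D+\log\mathbb E[R\,ff'].\tag{5}$$

We have $|\log f|\le C$, so $\mathbb E(\log f)^2$ and $\mathbb E(f-1)^2$ are at most $CD$. The centered variable $u$ differs from $2\ell-2\log f$ by a constant. This proves the bound on $\mathbb Eu^2$.

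The kernel $(e^{\beta\delta\cdot\delta'}-1)e^{\beta y_\perp\cdot y'_\perp}$ is a product of PSD kernels. Together with (F1), this shows that $R-M_n(\beta rr')$ is PSD. Moreover,

$$M_n(t)=\sum_{j\ge0}\frac{t^{2j}}{2^jj!\,n(n+2)\cdots(n+2j-2)}.$$

Applying Jensen's inequality to each term, under the probability measure $f\,d\nu_0$, gives

$$\mathbb E[R\,ff']\ge\mathbb E[M_n(\beta rr')ff']\ge M_n(\beta\,\mathbb E[fr^2]).$$

Since $\big||x|^2-|\bar x|^2\big|\le2|\delta|$,

$$1-|\bar x|^2-\mathbb E[fr^2]=v+\mathbb E[(f-1)(|x|^2-|\bar x|^2)]\le v+C\sqrt{vD}.$$

The series shows that $0\le M_n'(t)\le(t/n)M_n(t)$ for $t\ge0$. So $s\mapsto\log M_n(\beta s)$ is increasing and $\kappa$-Lipschitz on $[0,1]$. Now (5) gives

$$\mathcal E(\nu_0)\ge\log Z_n(\bar x)+2D-\kappa v-C\kappa\sqrt{vD},$$

and the first inequality follows by AM–GM.

Finally, suppose $v=0$ and $\mathcal E(\nu_0)\le\log Z_n(\bar x)$. Then $D=0$, $f=1$ and $r$ is constant. If $r=0$ we are done. Otherwise (5) gives $\mathbb Ee^{\beta y_\perp\cdot y'_\perp}\le M_n(\beta r^2)$, which by (F2) forces $y_\perp/r$ to be uniform. ∎

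### F. Lemma 2 and Its Proof

**Lemma 2.** *For $n\le\infty$, the minimizer of $\Psi_n$ is unique up to an orthogonal map, and $x$ lies in the span of the prototypes. For equal masses, $c_k\cdot c_l$ is the same for all $k\ne l$, and $x$ is a multiple of $\bar c=\frac1K\sum_kc_k$. For equal masses and $n=\infty$, the prototypes are linearly independent.*

**Proof.** The Gram matrices of $(c,x)$ form a compact convex set. The function $\log Z_n$ is convex and strictly increasing in $|x|^2$, because $\log M_n$ is convex and $M_n'<M_n$. Thus $\Psi_n$ is convex in the Gram matrix.

Since $A_k$ contains the fixed term $w_ke^\beta$, the function $\log A_k$ is strictly convex in $c_k\cdot x$ and the $c_k\cdot c_l$ with $l\ne k$. So all minimizers share these inner products. Projecting $x$ onto the span of the prototypes lowers $\Psi_n$ unless $x$ already lies there. This proves uniqueness.

For equal masses, uniqueness implies permutation symmetry. Hence $c_k\cdot c_l=s$ for $k\neq l$, and $x$ is orthogonal to every $c_k-c_l$. It is therefore a multiple of $\bar c$.

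Now let $n=\infty$ and $K\ge2$, the case $K=1$ being trivial. Put $p=|\bar c|$, so that $s=(Kp^2-1)/(K-1)$. The eigenvalues of $G$ are $Kp^2$ and $1-s$, so we must exclude $p=0$ and $p=1$. Let $-m$ be the coordinate of $x$ along the symmetry axis of the prototypes. Then $(p,m)$ minimizes $\rho\log A+q\log B$ on $[0,1]\times[-1,1]$, where

$$A=\frac\rho K\big(e^\beta+(K-1)e^{\beta s}\big)+qe^{-\beta pm},\qquad B=\rho e^{-\beta pm}+qe^{\beta m^2}.$$

If $p=0$, then $m=0$. The quadratic part of the objective at this point is

$$\beta\Big[\frac{\rho^2e^{-\beta/(K-1)}}Ap^2-\rho q\Big(\frac1A+\frac1B\Big)pm+\frac{q^2}Bm^2\Big].$$

Its discriminant is positive, because $(1/A+1/B)^2\ge4/(AB)$. It is therefore negative for some $p,m>0$, a contradiction.

If $p=1$, the derivative in $p$ is nonpositive. This forces $m>0$, so the derivative in $m$ is also nonpositive. The two conditions read

$$\frac{2\rho e^\beta}A\le qme^{-\beta m}\Big(\frac1A+\frac1B\Big),\qquad\frac{2qme^{\beta m^2}}B\le\rho e^{-\beta m}\Big(\frac1A+\frac1B\Big).$$

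Their product gives $4e^{\beta(1+m)^2}\le2+A/B+B/A$. But $A,B\in[e^{-\beta m},e^\beta]$, so the right side is at most $3+e^{\beta(1+m)}$, a contradiction. ∎

### G. Lemma 3 and Its Proof

Choose $\underline\lambda\in(0,\lambda^*)$ such that $\epsilon=\frac{\psi(-\beta)}{\psi(\beta)}(\lambda^*/\underline\lambda-1)$ satisfies

$$\epsilon\,\chi'(\beta)<\chi'(-\beta),\qquad(1-\epsilon^2)\underline\lambda^2>\lambda^*.\tag{6}$$

Every $\underline\lambda$ close enough to $\lambda^*$ works, because $\lambda^*>1$. Define

$$a_k=\frac{\psi(-\beta)}{\psi(\beta)}\Big(\frac{\lambda^*}d-w_k\Big)_+ .$$

**Lemma 3.** *Consider minimizers with $d\to\infty$, $\rho\to0$, fixed proportions and $\min_kw_k\ge\underline\lambda/d$. Then $\mathcal E(\nu_0)\to0$, $G\to I$, and $t_k=c_k\cdot y$ satisfies*

$$\mathbb E[(1+t_k)t_k^2]=o(\rho),\qquad\mathbb Et_k^2=a_k+o(\rho).$$

**Proof.** Note that $1/d=O(\rho)$ and $a_k\le\epsilon w_k$.

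**Step 1: A quadratic energy.** Let $M=M_d(\beta)=1+O(1/d)$. By (F1), we can write $e^{\beta z\cdot z'}-M=\langle\varphi(z),\varphi(z')\rangle$ on $\mathbb S$. Define

$$\mathcal I(\mu)=\iint(e^{\beta z\cdot z'}-M)\,d\mu\,d\mu=\Big\|\int\varphi\,d\mu\Big\|^2 .$$

Jensen's inequality gives $\mathcal E(\mu)\le\log M+\mathcal I(\mu)$ for every probability measure $\mu$.

We have $|\mathcal E(\nu)-\mathcal E(\nu_0)|\le C\rho$ for every choice of $\nu_0$. Comparing with $\nu_0=\sigma$ shows that both energies tend to zero at the minimizers. Let $\bar z$ be the mean of $\nu$. By (F3),

$$\log U_\nu(z)\ge\beta z\cdot\bar z+C^{-1}\,\mathrm{Var}_{z'\sim\nu}(z\cdot z').$$

Integrating shows that $\bar z\to0$ and $\iint(z\cdot z')^2d\nu\,d\nu\to0$.

Now $U_\nu-M=\langle\varphi,\int\varphi\,d\nu\rangle$. Bounding the operator norm of $\int\varphi\otimes\varphi\,d\nu$ by its Hilbert–Schmidt norm gives

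$$\int(U_\nu-M)^2d\nu\le\mathcal I(\nu)\Big(\iint(e^{\beta z\cdot z'}-M)^2d\nu\,d\nu\Big)^{1/2}=o(1)\,\mathcal I(\nu).$$

Expanding the logarithm at $M$ gives $\mathcal E(\nu)\ge\log M+(1-o(1))\mathcal I(\nu)$. By minimality, every admissible competitor $\nu'$ satisfies

$$\mathcal I(\nu)\le(1+o(1))\,\mathcal I(\nu').\tag{7}$$

Let $\psi_3(t)=\psi(t)-t^2/2$. Let $Q(\mu,\mu')=\iint\psi_3(\beta z\cdot z')\,d\mu\,d\mu'$, which is a PSD form, and write $Q(\mu)=Q(\mu,\mu)$. The value $Q(\sigma,\delta_z)=O(d^{-2})$ does not depend on $z$. The exponential series gives

$$\mathcal I(\mu)=\beta\Big|\int z\,d\mu\Big|^2+\frac{\beta^2}2\Big\|\int zz^\top d\mu-\frac Id\Big\|_F^2+Q(\mu-\sigma).\tag{8}$$

Put $\Delta_k=w_k+a_k-1/d$ and $\nu_{\rm at}=\sum_k(w_k\delta_{c_k}+a_k\delta_{-c_k})$. The mass of $\nu_{\rm at}$ is $s=O(\rho)$. Define

$$e_{kl}(t)=\tfrac12\beta^2\Delta_k\Delta_lt^2+(w_kw_l+a_ka_l)\psi_3(\beta t)+(w_ka_l+a_kw_l)\psi_3(-\beta t).$$

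**Step 2: Upper bound.** Take orthonormal prototypes and $\nu'=\nu_{\rm at}+(1-s)\sigma_{x_0}$. Choose $x_0$ in their span so that $\nu'$ has mean zero; then $|x_0|=O(\rho)$. The squared Frobenius norm in (8) is $\sum_k\Delta_k^2+O(\rho^3)$.

The inner product of two independent samples of $\sigma_{x_0}$ is distributed as $|x_0|^2+(1-|x_0|^2)\omega_1$. Its third moment is $O(\rho^3)$, its fourth is $3/d^2+O(\rho^3)$, and its fifth absolute moment is $O(\rho^{5/2})$. The same estimates hold for $\sigma$. Hence

$$Q(\sigma_{x_0}-\sigma)=Q(\sigma_{x_0})-Q(\sigma)=o(\rho^2).$$

Since $\nu'-\sigma=(\nu_{\rm at}-s\sigma)+(1-s)(\sigma_{x_0}-\sigma)$, Cauchy–Schwarz gives $Q(\nu'-\sigma)=Q(\nu_{\rm at})+o(\rho^2)$. By (7),

$$\mathcal I(\nu)\le\sum_ke_{kk}(1)+o(\rho^2).\tag{9}$$

**Step 3: Lower bound.** Return to the prototypes of the minimizer. Let $X$ be the compression of $\int zz^\top d\nu-I/d$ to $H$, and let $N=\sum_k\Delta_kc_kc_k^\top$. We use

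$$\|X\|_F^2=2\langle X,N\rangle-\|N\|_F^2+\|X-N\|_F^2,$$

$$Q(\nu-\sigma)\ge2Q(\nu,\nu_{\rm at})-Q(\nu_{\rm at})-O(\rho^3).$$

The second line is the expansion of $Q\big((\nu-\sigma)-(\nu_{\rm at}-s\sigma)\big)\ge0$. With

$$h_k(t)=w_k\psi(\beta t)+a_k\psi(-\beta t)-\frac{\beta^2t^2}{2d},$$

equation (8) yields

$$\mathcal I(\nu)\ge2\sum_k\int h_k(c_k\cdot z)\,d\nu-\frac{\beta^2}d\sum_k\Delta_k-\sum_{k,l}e_{kl}(G_{kl})+\frac{\beta^2}2\|X-N\|_F^2-O(\rho^3).\tag{10}$$

We split each integral as $q\,\mathbb Eh_k(t_k)+\sum_lw_lh_k(G_{kl})$ and treat three groups of terms.

*Leftover terms.* The choice of $a_k$ gives $h_k(-1)\ge0$ and $a_kh_k(-1)=0$. By (F3) and (6), the derivative of $h_k(t)/t^2$ on $[-1,1]$ is at least

$$\beta^3\big(w_k\chi'(-\beta)-a_k\chi'(\beta)\big)\ge\rho/C.$$

Hence $h_k(t)\ge\rho(1+t)t^2/C$.

*Diagonal terms.* Direct expansion gives $w_kh_k(1)+a_kh_k(-1)=e_{kk}(1)+\beta^2\Delta_k/(2d)$. Therefore

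$$2w_kh_k(1)-\beta^2\Delta_k/d-e_{kk}(1)=e_{kk}(1).$$

*Off-diagonal terms.* After symmetrizing, each ordered pair $k\ne l$ contributes, with $t=G_{kl}$,

$$w_lh_k(t)+w_kh_l(t)-e_{kl}(t)=(w_kw_l-a_ka_l)\psi(\beta t)+\Big(\frac{a_k+a_l}d-\frac1{d^2}\Big)\frac{\beta^2t^2}2 .$$

By (F3) and (6), this is at least

$$\frac{\beta^2t^2}2\,w_kw_l\Big(\frac{1-\epsilon^2}{\lambda^*}-\frac1{\underline\lambda^2}\Big)\ge\frac{\rho^2t^2}C.$$

Comparing (10) with (9), we conclude that

$$\rho\sum_k\mathbb E[(1+t_k)t_k^2]+\rho^2\sum_{k\ne l}G_{kl}^2+\|X-N\|_F^2=o(\rho^2).$$

This gives $G\to I$ and the first moment estimate. The second follows from $c_k^\top(X-N)c_k=q\,\mathbb Et_k^2-a_k+o(\rho)$. ∎

## VI. Conclusion

We studied where the contrastive loss of OpenIMA places the nodes that receive no label. At a global minimum they always lie on a set of measure zero. In high dimension, for equal or small class masses above $\lambda^*/d$, they all have the same position relative to the labeled nodes. Just below this threshold they form clusters opposite the prototypes. Three questions remain open: an explicit value of $d_0$, the minimizers for masses below $\underline\lambda/d$, and the minimizers for unequal masses when $\rho$ is large.
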